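# ON THE LIMITS OF ORTHOGONAL POLYNOMIAL MIXING DENSITY ESTIMATION WITH GENERAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

Loh and Zhang bounded the weighted $L^2$ risk of an orthogonal polynomial estimator of the mixing density of a discrete exponential family. Their upper bound allows a general weight $w$, while their lower bound requires a Rodrigues-type identity. We prove a converse to the upper bound for every measurable $w$ with $1/w$ integrable, on a bounded or unbounded range. The coefficients of the family are assumed to equal $(x!)^{-\gamma}$, $0\le\gamma<2$, up to geometric factors, as in the negative binomial and Poisson cases. Over their ellipsoids, no estimator based on $n$ observations can asymptotically improve by more than a factor $1+\sqrt2$ on their estimator based on a fixed power of $n$ observations. At equal sample sizes their truncation rule loses at most a factor of order $(\log\log n)^\alpha$, where $\alpha$ is the smoothness index. We construct a weight for which this loss occurs along a subsequence. For Poisson mixtures we also find the exact minimax constant for every admissible weight on a bounded range, and close the gap between their two bounds for the Laguerre weights.

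Key words: Minimax lower bound, mixing density, moment matching, nonnegative polynomials, weighted loss.

## 1 Introduction

Suppose that we observe a random sample $X_1,\ldots,X_n$ from

$$f(x;g)=\int_0^{\theta^*}C(\theta)q(x)\theta^xg(\theta)\,d\theta,\qquad x=0,1,2,\ldots,\tag{1}$$

where $\theta^*\le\infty$ and $q(x)>0$ are known, $1/C(\theta)=\sum_xq(x)\theta^x$, and $g$ is an unknown probability density. We wish to estimate $g$ in the norm $\|g\|_{w,2}=(\int g^2w)^{1/2}$, where $w:(0,\theta^*)\to(0,\infty)$ is measurable.

Zhang (1995) and Loh and Zhang (1996) studied kernel estimators for this model. Building on Walter and Hamedani (1989), Loh and Zhang (1995), hereafter LZ, used the orthogonal polynomials of the weight $C^2/w$. Their Theorem 2 bounds the risk over ellipsoids in the polynomial coefficients and asks for no smoothness of $w$. Their lower bound, Theorem 4, requires a differential identity which they verify for the Jacobi and Laguerre systems. For Poisson mixtures with Laguerre weights, the upper bound is $(\log n)^{-\alpha}$ and the lower bound is $(\log n)^{-2\alpha}$.

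Hengartner (1997) later found the minimax rate for Poisson mixtures over Sobolev classes on a bounded interval. The work closest to ours is that of Roueff and Rydén (2005). They gave a general lower bound and proved that the polynomial estimator is asymptotically efficient over certain classes in the Poisson case. Their bound involves the supremum norms of the orthonormal functions relative to a fixed density, so its use requires estimates of these norms. Comte and Genon-Catalot (2015) treated Poisson mixtures on the half line with unweighted loss, using Laguerre functions. For bounded ranges with growing exposure, see Fathallah (2026).

The difficulty with a general weight is positivity. A density perturbed by an orthonormal polynomial need not remain nonnegative, and orthonormal polynomials can be unbounded even when the weight is bounded away from zero [Rakhmanov (1980)]. We perturb instead by the real part of the square of a complex polynomial. Such a square can be given vanishing moments for any measure, and its modulus is a polynomial of the same degree.

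Section 2 reviews the estimator of LZ. Section 3 contains the general lower bound, together with an example which shows how much their truncation rule can lose. Section 4 gives the exact constant on bounded ranges and settles the Poisson case with Laguerre weights. The proofs are in the Appendix.

We write $A$ and $c$ for positive constants which may change from line to line and do not depend on $n$ or on the degree of a polynomial. The relation $a_n\asymp b_n$ means that $c\le a_n/b_n\le A$ for large $n$, and $I_G$ is the indicator of a set $G$.

## 2 Orthogonal polynomial mixing density estimators

Put $Z=1/C$, $w_0=C^2/w$ and $d\mu=w_0\,d\theta$ on $(0,\theta^*)$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. In Sections 2 and 3 we assume that, for some $0\le\gamma<2$ and $\gamma_1\ge1$,

$$\gamma_1^{-x-1}\le q(x)(x!)^\gamma\le\gamma_1^{x+1},\qquad\forall x\ge0,\tag{2}$$

and that

$$W^2=\int_0^{\theta^*}\frac{d\theta}{w(\theta)}=\|Z\|^2<\infty.\tag{3}$$

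Condition (2) is a two-sided form of condition (26) of LZ. It holds with $\gamma=0$ for negative binomial mixtures and with $\gamma=1$ for Poisson mixtures. Condition (3) says that the loss dominates a multiple of the $L^1$ distance. When $C$ is bounded away from zero, it is the same as the standing assumption $\int w_0<\infty$ of LZ.

Let $p_j(\theta)=\sum_{x\le j}k_{j,x}\theta^x$ be the orthonormal polynomials of $\mu$. To each $g$ associate $h=wg/C$, so that

$$g=Zw_0h,\qquad\|g\|_{w,2}=\|h\|,\qquad f(x;g)=q(x)\int\theta^xh\,d\mu.\tag{4}$$

Fix $\alpha>0$, $M>0$ and an integer $m\ge1$. Write $h_j=\int hp_j\,d\mu$ and $|h|_\alpha^2=\sum_{j\ge m}j^{2\alpha}h_j^2$. The class $\mathcal G=\mathcal G(\alpha,m,M,w_0)$ of LZ consists of the probability densities $g$ with $\|h\|<\infty$ and $|h|_\alpha^2<M$. Under (3) it contains the density for which $h$ is constant. The minimax risk is

$$R_n=\inf_{\hat g_n}\sup_{g\in\mathcal G}E_g\|\hat g_n-g\|_{w,2}.$$

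Let $\lambda_j(x)=k_{j,x}/q(x)$ for $x\le j$, let $\lambda_j(x)=0$ otherwise, and put $\Lambda_j=\max_x|\lambda_j(x)|$. By (4), $E_g\lambda_j(X_1)=h_j$. The estimator with $N$ terms is

$$\hat g_{n,N}=Zw_0\sum_{j<N}\Big\{n^{-1}\sum_{i=1}^n\lambda_j(X_i)\Big\}p_j.$$

If the polynomials are complete and $N\ge m$, Parseval's identity gives

$$E_g\|\hat g_{n,N}-g\|_{w,2}^2\le n^{-1}\sum_{j<N}E_g\lambda_j^2(X_1)+MN^{-2\alpha},\qquad\forall g\in\mathcal G.\tag{5}$$

For $\beta>0$ define

$$N_n(\beta)=\min\{j:\Lambda_j>n^\beta\}.\tag{6}$$

The truncation rule (23) of LZ permits at most $N_n(\beta)$ terms, with $\beta<1/2$. The following is their upper bound, together with some growth estimates.

**Proposition 1** *Suppose (2) and (3) hold. Then $\{p_j\}$ is complete, $\Lambda_j\le A^{j+1}(j!)^\gamma$, and $N_n(\beta)=O(\log n)$ for every $\beta>0$. If $0<\beta<1/2$, then*

$$\sup_{g\in\mathcal G}E_g\|\hat g_{n,N_n(\beta)}-g\|_{w,2}\le(1+o(1))M^{1/2}N_n(\beta)^{-\alpha}.$$

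## 3 A lower bound for general weights

The next proposition takes the place of supremum norm estimates.

**Proposition 2** *(a) Let $\nu$ be a measure on $(0,\infty)$ with finite moments and let $N\ge1$. There is a nonzero complex polynomial $s$ of degree at most $N$ such that $\int s^2\theta^x\,d\nu=0$ for $0\le x<N$.*

*(b) Let $S$ be a complex polynomial. After multiplying $S$ by $e^{i\pi/4}$ if necessary, the real polynomials $U=\operatorname{Re}S^2$ and $F_\pm=|S|^2\pm U$ satisfy*

$$F_\pm\ge0,\qquad\|S^2\|\le\sqrt2\,\|U\|,\qquad\|F_\pm\|\le(1+\sqrt2)\|U\|.\tag{7}$$

With $\nu=\mu$ and $S=s$, we obtain two nonnegative polynomials of degree at most $2N$ which share their first $N$ moments. Their distance is comparable to their norms, with an absolute constant. Our main result combines this with a localization argument.

**Theorem 1** *Suppose (2) and (3) hold. There is a constant $K$, depending only on $\gamma$ and $\gamma_1$, such that for all $\alpha>0$, $M>0$, $m\ge1$ and $0<\beta<1/2$,*

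$$(\sqrt2-1-o(1))\,M^{1/2}N_n(K)^{-\alpha}\le R_n\le(1+o(1))\,M^{1/2}N_n(\beta)^{-\alpha}.$$

REMARK. If $n'\ge n^{K/\beta}$, then $N_{n'}(\beta)\ge N_n(K)$. Hence the estimator of LZ based on $n'$ observations has maximum risk at most $(1+\sqrt2+o(1))R_n$. The value of $K$ given by the proof is large, and we have not tried to reduce it.

**Corollary 1** *Suppose (2) and (3) hold, and let $0<\beta<1/2$.*

*(a) We have $\limsup_nN_n(\beta)^\alpha R_n>0$. Thus no estimator has maximum risk $o(N_n(\beta)^{-\alpha})$.*

*(b) If $\gamma=0$, then $R_n\asymp(\log n)^{-\alpha}$, and $\hat g_{n,N_n(\beta)}$ attains this rate.*

*(c) If $\gamma>0$, then $R_n\ge c(\log n)^{-\alpha}$ for large $n$, and the maximum risk of $\hat g_{n,N_n(\beta)}$ is $O((\log\log n)^\alpha R_n)$.*

Theorem 1 determines the minimax rate whenever the order of $N_n(\beta)$ does not depend on $\beta$. That rate need not be either of the two which appear in LZ.

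EXAMPLE. For Poisson mixtures with $\theta^*=\infty$ and $w(\theta)=(1+\theta)^\theta$, we show in the Appendix that $\log\Lambda_j=j\log\log j+O(j)$. Consequently

$$R_n\asymp(\log\log\log n/\log n)^\alpha.$$

The next theorem shows that the factor in Corollary 1(c) is sharp. It also shows that $K$ cannot be replaced by $\beta$ in Theorem 1.

**Theorem 2** *For Poisson mixtures with $\theta^*=\infty$, there are a weight satisfying (3) and a sequence of sample sizes along which both of the following hold.*

*(a) $R_n\asymp(\log n)^{-\alpha}$.*

*(b) Every estimator with values in the span of $\{Zw_0p_j:j<N_n(1/2)\}$ has maximum risk at least $c(\log\log n/\log n)^\alpha$.*

Part (b) covers the estimators in Theorems 2 and 5 of LZ, including the one with data-driven truncation. The rate in (a) is attained by keeping more terms than their rule permits.

## 4 Bounded ranges and the Laguerre weights

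On a bounded range with $\gamma>0$, even the minimax constant is the same for all weights. This extends the efficiency property found by Roueff and Rydén (2005) to every weight allowed by LZ and every $\alpha>0$.

**Theorem 3** *Suppose $\theta^*<\infty$, (2) holds with $\gamma>0$, and $\int w_0<\infty$. Then*

$$R_n=(1+o(1))\,M^{1/2}(\gamma\log\log n/\log n)^\alpha.$$

*This risk is attained by $\hat g_{n,N}$ with $N=\lfloor\log n/(\gamma\log\log n)\rfloor$.*

For Poisson mixtures, the Laguerre weights of LZ do not satisfy (3). They are covered by the following result, which again asks for no smoothness of $w$.

**Theorem 4** *Consider Poisson mixtures with $\theta^*=\infty$. Suppose that, for some $\delta>0$ and $b>0$,*

$$\int_0^\infty e^{\delta\theta}w_0(\theta)\,d\theta<\infty,\qquad\int_0^\infty\theta^be^{-b\theta}w(\theta)\,d\theta<\infty.\tag{8}$$

*Then $\mathcal G$ is nonempty for large $M$. Whenever it is nonempty, $R_n\asymp(\log n)^{-\alpha}$.*

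REMARK. Condition (8) holds for $w_0(\theta)=\theta^re^{-\theta}$, $r>-1$. So for Poisson mixtures, Corollary 1 of LZ gives the minimax rate, and the exponent in their lower bound can be halved. Condition (8) also holds for $w\equiv1$, which is essentially the setting of Comte and Genon-Catalot (2015). We make no claim for weights satisfying neither (3) nor (8).

## 5 Appendix

Put $L=\lceil\log n\rceil$. Inequalities involving $n$ are asserted for all large $n$. For a polynomial $P=\sum P_x\theta^x$, let $[P]_b=\sum|P_x|b^x$. This norm is submultiplicative, and $|P(z)|\le[P]_b\max(1,|z|/b)^{\deg P}$.

When $\int Z|u|\,d\mu<\infty$, define $V(u)=\sum_xq(x)|\int\theta^xu\,d\mu|$. Then

$$\Big|\int Zu\,d\mu\Big|\le V(u)\le\int Z|u|\,d\mu,\tag{9}$$

and under (3) the last integral is at most $W\|u\|$. We use Le Cam's two-point method in the following form.

**Lemma 1** *Let $h^0$ correspond to a fixed member of $\mathcal G$. Suppose that real functions $u_n,H_n\in L^2(\mu)$ satisfy*

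$$|u_n|\le H_n,\qquad\int ZH_n\,d\mu\to0,\qquad nV(u_n)\to0,\qquad|h^0|_\alpha+|H_n\pm u_n|_\alpha<M^{1/2}.$$

*Then $R_n\ge(1-o(1))\|u_n\|-o(1/n)$.*

PROOF. The functions

$$h_\pm=\Big\{1-\int Z(H_n\pm u_n)\,d\mu\Big\}h^0+H_n\pm u_n$$

correspond to members of $\mathcal G$. Since $V(h^0)=1$, (9) gives $V(h_+-h_-)\le4V(u_n)$. By (4), the total variation distance between the two laws of the sample is at most $2nV(u_n)$. The triangle inequality therefore yields $R_n\ge\frac12\|h_+-h_-\|\{1-2nV(u_n)\}$. Finally, $\frac12\|h_+-h_-\|\ge\|u_n\|-V(u_n)\|h^0\|$. □

We also need a coefficient estimate. If $G\subset(0,1)$ has Lebesgue measure $|G|>0$ and $P$ is real of degree at most $j$, then

$$[P]_1\le A_G^{j+1}\Big(\int_GP^2d\theta\Big)^{1/2}.\tag{10}$$

Indeed, $P^2\le2|G|^{-1}\int_GP^2$ on a set of measure at least $|G|/2$. This set contains $j+1$ points with consecutive gaps at least $\Delta=|G|/(4j+4)$. The $[\cdot]_1$ norms of the Lagrange basis polynomials at these points sum to at most $(4/\Delta)^j/j!$, which proves (10).

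Rescaling the case $G=(0,1)$, we obtain an absolute constant $A_0\ge2$ such that

$$w_0\ge\eta^2\text{ on }(0,T)\quad\Longrightarrow\quad|k_{j,x}|\le A_0^{j+1}\eta^{-1}T^{-x-1/2}.\tag{11}$$

Since $p_j/k_{j,j}$ has the least norm among monic polynomials of degree $j$, we also have

$$\Lambda_j\ge1/\{q(j)\|\theta^j\|\}.\tag{12}$$

From here through the proof of Corollary 1, assume (2) and (3). Set

$$a=L^\gamma/(4e\gamma_1),\qquad[P]=[P]_a.$$

Because $q(x)\theta^x\le Z(\theta)$ and $L^x/x!\le e^L$,

$$\|\theta^x\|\le W\gamma_1^{x+1}(x!)^\gamma,\qquad q(x)(4a)^x\le\gamma_1e^{2L-x}.\tag{13}$$

Fix a set $G_0\subset(0,\min\{\theta^*,1/(4e\gamma_1)\})$ of positive measure on which $w_0$ is bounded away from zero.

**Lemma 2** *For each $B>0$ there is an integer $d=d(B,\gamma,\gamma_1)$ with the following property. For $0\le b\le4a$ there is a real polynomial $\chi$ of degree $dL$ such that $\chi\ge1$ on $(-\infty,b-a]$, $[\chi]\le5^{dL}$, and*

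$$\|\chi^2PI_{(b,\infty)}\|\le e^{-BL}[P]$$

*for all complex polynomials $P$ of degree at most $16L$.*

PROOF. Let $d\ge16$, $J=dL$ and $T=8\gamma_1(3J)^\gamma$. Then $\rho=T/a=32e\gamma_1^2(3d)^\gamma$. Let $\tau$ be the Chebyshev polynomial of degree $J$ for $[b,T]$, with maximum modulus one there, and put $\chi=\tau/\tau(b-a)$.

The zeros $\xi_i$ of $\tau$ exceed $b$. Hence $\chi\ge1$ to the left of $b-a$, and

$$[\chi]=\prod_i\frac{\xi_i+a}{\xi_i-b+a}\le5^J.$$

The explicit formula for Chebyshev polynomials gives

$$|\tau(b-a)|\ge\tfrac12(1+2\rho^{-1/2})^J\ge\tfrac12\exp(J\rho^{-1/2}),$$

and $|\tau(\theta)|\le(8\theta/T)^J$ for $\theta>T$. Thus

$$|\tau^2P|\le[P]\rho^{16L}\{1+(8\theta/T)^{3J}\},\qquad\forall\theta>b.$$

By (13), $\|(8\theta/T)^{3J}\|\le W\gamma_1$. Therefore

$$\|\chi^2PI_{(b,\infty)}\|\le A[P]\exp\{-L(2d\rho^{-1/2}-16\log\rho)\}.$$

Since $\gamma<2$, we can choose $d$ so that $2d\rho^{-1/2}-16\log\rho\ge B+1$. □

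PROOF OF PROPOSITION 1. By (13), $\int\cosh(\sqrt\theta)\,d\mu<\infty$. The symmetrized image of $\mu$ under $\theta\mapsto\pm\sqrt\theta$ thus has an exponential moment, so polynomials are dense in its $L^2$ space. Taking even parts proves completeness. The bound on $\Lambda_j$ follows from (2) and from (10) with $G=G_0$.

Apply Lemma 2 with $b=0$, $P=1$ and $B=\beta+3$. Expanding $\chi^2$ in the $p_j$ and using (13), we get

$$1\le\chi^2(-a)\le e^{-BL}\sum_{j\le2dL}[p_j]\le2\gamma_1e^{-(\beta+1)L}\sum_{j\le2dL}\Lambda_j.$$

Hence $N_n(\beta)\le2dL$. Since $N_n(\beta)\to\infty$, the risk bound follows from (5). □

PROOF OF PROPOSITION 2. The conditions in (a) are $N$ homogeneous quadratic equations in the $N+1$ complex coefficients of $s$. Any $N$ homogeneous polynomials of positive degree in $N+1$ complex variables have a common nonzero root [see Hartshorne (1977), Theorem I.7.2].

For (b), note that $\|S^2\|^2=\|\operatorname{Re}S^2\|^2+\|\operatorname{Im}S^2\|^2$. Multiplying $S$ by $e^{i\pi/4}$ exchanges the two terms, so we may take the first to be the larger. Now (7) follows from $|U|\le|S|^2$ and the triangle inequality. □

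The next lemma rests on Hermite's interpolation formula. It shows that a single polynomial with small norm and large coefficients allows us to approximate other polynomials, even after they have been cut off.

**Lemma 3** *Let $\nu$ be $\mu$ or a nonzero restriction of $\mu$ to an interval, with $L^2$ norm $\|\cdot\|_\nu$. Let $p$ be a real polynomial of degree $N\ge1$ whose zeros are all positive, and let $b>0$. There is an $r\in[b,2b]$ such that, for each real polynomial $F$, some real polynomial $Q$ of degree less than $N$ satisfies*

$$\|FI_{(0,r)}-Q\|_\nu\le e^{8N}[F]_{2b}\frac{\|p\|_\nu}{[p]_b},\qquad[Q]_b\le e^{8N}[F]_{2b}.$$

PROOF. Let $\phi(r,\theta)=(2b+\theta)/|r-\theta|$. The average of $\phi^{1/2}$ over $r\in[b,2b]$ is at most $4\sqrt3<7$ if $0<\theta\le4b$, and at most $\sqrt3$ otherwise. Writing $\theta_i$ for the zeros of $p$, we can therefore choose $r$ with

$$\frac1N\sum_i\phi(r,\theta_i)^{1/2}+\|p\|_\nu^{-2}\int\phi(r,\theta)^{1/2}p^2\,d\nu\le14.$$

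The coefficients of $p$ alternate in sign, so $[p]_b=|p(-b)|$. By the arithmetic-geometric mean inequality,

$$\frac{[p]_b}{|p(z)|}\le\prod_i\phi(r,\theta_i)\le14^{2N},\qquad\forall|z|=r.\tag{14}$$

Define

$$Q(\theta)=\frac1{2\pi i}\oint_{|z|=r}\frac{F(z)}{p(z)}\,\frac{p(z)-p(\theta)}{z-\theta}\,dz.$$

This is a real polynomial of degree less than $N$. As a polynomial in $\theta$, the difference quotient has $[\cdot]_b$ norm at most $N2^N[p]_b/r$. Hence (14) gives $[Q]_b\le N2^N14^{2N}[F]_{2b}\le e^{8N}[F]_{2b}$.

For positive $\theta\ne r$, Cauchy's formula gives

$$F(\theta)I_{(0,r)}(\theta)-Q(\theta)=\frac{p(\theta)}{2\pi i}\oint_{|z|=r}\frac{F(z)\,dz}{p(z)(z-\theta)}.$$

For $|t|\le\pi$, the distance $|re^{it}-\theta|$ is at least $|r-\theta|$ and at least $r|t|/\pi$. Taking the geometric mean of these bounds with exponents $1/4$ and $3/4$, we find

$$\frac1{2\pi}\oint\frac{|dz|}{|z-\theta|}\le4\phi(r,\theta)^{1/4}.$$

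The first assertion now follows from (14) and the choice of $r$, since $4\sqrt{14}\cdot14^{2N}\le e^{8N}$. □

We now construct a square which the sample cannot detect.

**Lemma 4** *There is a constant $D=D(\gamma,\gamma_1)\ge1$ such that, for large $n$, there exist a complex polynomial $S$ and a function $u$ vanishing outside $(0,4a)$ with*

$$\deg S\le DL,\quad[S]\le e^{DL},\quad\|u\|=1,\quad\|S^2-u\|\le e^{-2L},\quad V(u)\le Ae^{-2L}.$$

PROOF. For $b\ge a$ write $\|F\|_b=\|FI_{(0,b)}\|$. Let $\pi_{j,b}$ be the monic orthogonal polynomials for this norm, and put

$$\sigma_j(b)=\|\pi_{j,b}\|_b/[\pi_{j,b}].$$

Note that $\sigma_0(b)\ge\mu(G_0)^{1/2}$. We record two facts.

First, suppose $\sigma_j(b)\ge e^{-BL}$ for all $j\le N$, where $N\le4L$. Orthogonal expansion and the Cauchy–Schwarz inequality show that every $s$ of degree at most $N$ satisfies

$$[s]^2\le(N+1)e^{2BL}\|s\|_b^2\le e^{(2B+1)L}\|s^2\|_b.\tag{15}$$

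Second, if $u$ vanishes outside $(0,4a)$ and $\|u\|=1$, then (13) gives

$$\sum_{x\ge4L}q(x)\Big|\int\theta^xu\,d\mu\Big|\le Ae^{-2L}.\tag{16}$$

We distinguish two cases by means of a constant $B^*=B^*(\gamma,\gamma_1)$, which is fixed at the end of Case 2.

CASE 1. Suppose $\sigma_j(3a)\ge e^{-B^*L}$ for all $j\le4L$. Take $\chi$ from Lemma 2 with $b=4a$ and $B=2B^*+3$. By Proposition 2(a), there is an $s$ of degree at most $4L$ such that $u=\chi^2s^2I_{(0,4a)}$ has norm one and is orthogonal to $\theta^x$ for $x<4L$. The bound on $V(u)$ follows from (16).

Since $\chi\ge1$ on $(0,3a)$, (15) gives $[s]^2\le e^{(2B^*+1)L}$. By Lemma 2, $S=\chi s$ has the required properties.

CASE 2. Suppose $\sigma_j(3a)<e^{-B^*L}$ for some $j\le4L$. Then $j\ge1$. Apply Lemma 3 to $\mu$ restricted to $(0,3a)$, with $p=\pi_{j,3a}$, $b=a$ and $F=1$. We obtain $r\in[a,2a]$ and $Q$ with

$$\deg Q<4L,\qquad[Q]\le e^{32L},\qquad\|Q-I_{(0,r)}\|_{3a}\le e^{(32-B^*)L}.\tag{17}$$

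Let $N$ be the first index below $4L$ with $\sigma_N(r)<e^{-36L}$, and let $N=4L$ if there is none. Then $N\ge1$. We claim that

$$\sigma_N(r)\ge e^{-41L}.\tag{18}$$

Write $\pi_j=\pi_{j,r}$, and let $\theta_i\in(0,r)$ be the zeros of $\pi_N$. The Lagrange polynomials $l_i=\pi_N/\{\pi_N'(\theta_i)(\theta-\theta_i)\}$ are mutually orthogonal for $\|\cdot\|_r$ and sum to one. Hence $\|l_i\|_r\le\|1\|$. Since $\pi_N'(\theta_i)l_i$ is monic of degree $N-1$, we get $\|\pi_{N-1}\|_r\le|\pi_N'(\theta_i)|\,\|1\|$. The partial fraction expansion of $1/\pi_N$ now gives

$$|\pi_N(\theta)|\ge\frac{\|\pi_{N-1}\|_r}{N\|1\|}\min_i|\theta-\theta_i|.$$

The minimum is at least $|G_0|/(4N)$ on at least half of $G_0$. Thus $\|\pi_N\|_r\ge cN^{-2}\|\pi_{N-1}\|_r$. Also $[\pi_N]\le(3a)^N$ and $[\pi_{N-1}]\ge a^{N-1}$. It follows that

$$\sigma_N(r)\ge\frac{c\,\sigma_{N-1}(r)}{N^23^Na},$$

and (18) holds because $3^4<e^5$.

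Take $\chi$ from Lemma 2 with $b=3a$ and $B=150$. By Proposition 2(a), choose $s$ of degree at most $N$ such that $u=\chi^2s^2I_{(0,r)}$ has norm one and is orthogonal to $\theta^x$ for $x<N$. Since $\chi\ge1$ on $(0,r)$, (15) and (18) give $[s]^2\le e^{83L}$.

If $N=4L$, the bound on $V(u)$ follows from (16). Otherwise apply Lemma 3 to $\mu$ restricted to $(0,r)$, with $p=\pi_N$, $b=2a$ and $F=\theta^x$. The resulting cutoff point is at least $r$. Hence $\theta^x$ lies within $e^{-4L}(4a)^x$, in the norm $\|\cdot\|_r$, of a polynomial of degree less than $N$. By orthogonality and (13),

$$V(u)\le e^{-4L}\sum_xq(x)(4a)^x\le2\gamma_1e^{-2L}.$$

Finally put $S=Q\chi s$. The polynomial $Q^2s^2$ has degree at most $16L$, and $[Q^2s^2]\le e^{147L}$. Lemma 2 therefore gives $\|S^2I_{(3a,\infty)}\|\le e^{-3L}$. On $(0,3a)$,

$$S^2-u=(Q-I_{(0,r)})\cdot\{(Q+I_{(0,r)})\chi^2s^2\}.$$

Our bounds on the degrees and coefficients of $Q$, $\chi$ and $s$ do not involve $B^*$. So the factor in braces is bounded on $(0,3a)$ by $e^{D_1L}$, where $D_1$ depends only on $\gamma$ and $\gamma_1$. Choose $B^*=D_1+35$. Then (17) gives $\|S^2-u\|_{3a}\le e^{-3L}$, which completes the proof. □

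PROOF OF THEOREM 1. The upper bound is Proposition 1. For the lower bound, take $S$ and $u$ from Lemma 4. Multiply them by $e^{i\pi/4}$ and $i$ respectively if necessary, and define $U$ and $F_\pm$ as in Proposition 2(b). Then $\|S^2\|\to1$ and, by (9),

$$V(U)\le V(S^2)\le Ae^{-2L}.$$

Moreover,

$$\deg F_\pm\le2DL,\qquad[F_\pm]_{8a}\le2(8e)^{2DL},\qquad\|F_\pm I_{(4a,\infty)}\|\le2e^{-2L}.$$

Let $N=N_n(K)$. We claim that, for a suitable $K$, each of $F_\pm$ lies within $3e^{-2L}$ of a polynomial of degree less than $N$. This is trivial if $N>2DL$. Otherwise (2) and (6) give

$$[p_N]_{4a}\ge n^K\min_{x\le2DL}q(x)(4a)^x\ge n^K\gamma_1^{-1}\{e\gamma_1^2(2D)^\gamma\}^{-2DL}.$$

Apply Lemma 3 with $\nu=\mu$, $p=p_N$ and $b=4a$. The distance in question is then at most $2e^{-2L}+n^{-K}e^{D_2L}$, where $D_2$ depends only on $\gamma$ and $\gamma_1$. Taking $K=D_2+3$ proves the claim.

Splitting the coefficients at $N$ and using (7), we obtain

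$$|F_\pm|_\alpha\le N^\alpha\|F_\pm\|+3(2DL)^\alpha e^{-2L}\le(1+\sqrt2+o(1))N^\alpha\|U\|.$$

Fix $0<t<\sqrt2-1$ and let $\varepsilon=tM^{1/2}N^{-\alpha}/\|U\|$. Then $\varepsilon\to0$. Lemma 1 applies with $h^0$ constant, $u_n=\varepsilon U$ and $H_n=\varepsilon|S|^2$. It gives $R_n\ge(t-o(1))M^{1/2}N^{-\alpha}$. Let $t\uparrow\sqrt2-1$. □

PROOF OF COROLLARY 1. Choose an integer $d\ge\max(2,K/\beta)$, so that $N_n(K)\le N_{n^d}(\beta)$. If $N_{n^d}(\beta)>2dN_n(\beta)$ for all large $n$, iteration would contradict $N_n(\beta)=O(\log n)$. Hence $N_n(K)\le2dN_n(\beta)$ infinitely often, and (a) follows from Theorem 1.

The bound on $\Lambda_j$ in Proposition 1 gives $N_n(\beta)\ge c\log n$ if $\gamma=0$, and $N_n(\beta)\ge c\log n/\log\log n$ if $\gamma>0$. Together with $N_n(K)=O(\log n)$, this proves (b) and (c). □

DETAILS OF THE EXAMPLE. Here $w_0=e^{-2\theta}(1+\theta)^{-\theta}\ge e^{-Aj}$ on $(0,j/\log j)$. By (11), $\Lambda_j\le(A\log j)^j$. Splitting the integral at $\sqrt j$ gives

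$$\|\theta^j\|^2\le j^j+(2j)!\,(2/\log j)^{2j+1}.$$

Hence $\Lambda_j\ge(c\log j)^j$ by (12). □

PROOF OF THEOREM 2. Let $T_0=0$, $T_1=1$ and $T_{i+1}=\lceil\exp(e^{T_i})\rceil$ for $i\ge1$. With $\kappa=20\log A_0$, define

$$w_0(\theta)=e^{-2\kappa T_i},\qquad T_{i-1}<\theta\le T_i.$$

Then $1/w=e^{2\theta}w_0$ is integrable and $\|1\|\le1$. For large $i$ write $T=T_i$ and $T'=T_{i-1}\le\log\log T$, and take $n=\lceil e^{1.5\kappa T}\rceil$. Splitting the range at $T'$ and $T$ shows that

$$\|\theta^x\|\le(T')^x+e^{-\kappa T}T^{x+1/2}+1,\qquad\forall x\le T.\tag{19}$$

Let $x\le j\le T$. Applying (11) on $(0,T)$ and on $(0,T')$, and using (19), we get

$$x!\,|k_{j,x}|\le A_0^{T+1}e^{\kappa T},\qquad|k_{j,x}|\,\|\theta^x\|\le3A_0^{T+1}e^{\kappa T'}.$$

On $\mathcal G$ we have $\|h\|^2\le M+\sum_{l<m}\Lambda_l^2$. So, uniformly over $\mathcal G$,

$$E_g\lambda_j^2(X_1)\le\|h\|\sum_{x\le j}x!\,k_{j,x}^2\|\theta^x\|\le e^{1.2\kappa T}.$$

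By (5), the maximum risk of $\hat g_{n,T}$ is $O(T^{-\alpha})$. Together with Corollary 1(c), this proves (a).

Next take $j=\lfloor0.9\kappa T/\log T\rfloor$. By (19), $\|\theta^j\|\le e^{o(T)}$. Hence (12) gives $\Lambda_j\ge e^{(0.9-o(1))\kappa T}>n^{1/2}$. Thus $N=N_n(1/2)=O(\log n/\log\log n)$.

Apply Proposition 2 with this $N$, $\nu=\mu$ and $S=s$, scaled so that $\|U\|=1$. Put $\varepsilon=M^{1/2}(2N)^{-\alpha}/3$. For large $i$, adding suitable positive constants to $\varepsilon F_\pm$ gives two functions $h_\pm$ which correspond to members of $\mathcal G$. Their components orthogonal to the polynomials of degree less than $N$ differ by $2\varepsilon U$. One of $h_\pm$ is therefore at distance at least $\varepsilon$ from all such polynomials. This proves (b). □

The last two proofs use a standard random sign argument.

**Lemma 5** *Let $\rho$ be a positive function, and let $u_1,\ldots,u_l$ be real functions with $\sum u_i^2\le A_1\rho^2$ and $\sum\|u_i\|^2\ge c_1>0$. Then their span contains a function $u$ with $\|u\|=1$ and*

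$$\int(u/\rho)^4d\mu\le4A_1^2\|1\|^2/c_1^2.$$

PROOF. Let $v=\sum\pm u_i$, with independent symmetric signs. Then $E\|v\|^4\ge c_1^2$ and $E\int(v/\rho)^4d\mu\le3A_1^2\|1\|^2$. For some choice of signs we thus have $\int(v/\rho)^4d\mu<4A_1^2\|1\|^2c_1^{-2}\|v\|^4$. Take $u=v/\|v\|$. □

PROOF OF THEOREM 3. Here $Z$ is bounded, so (3) holds. By (10), $|k_{j,x}|\le A^{j+1}$. Also $f(x;g)\le q(x)(\theta^*)^x/q(0)$. Hence $E_g\lambda_j^2(X_1)\le A^{j+1}(j!)^\gamma$. For the stated $N$,

$$\gamma N\log N\le\log n-\gamma N\log\log\log n+O(N).$$

The variance term in (5) is therefore at most $e^{-N}$, which gives the upper bound.

For the lower bound, fix $0<\delta<1$ and now put

$$N=\Big\lceil\frac{(1+\delta)\log n}{\gamma\log\log n}\Big\rceil,\qquad J=\lceil(1+\delta)N\rceil.$$

Let $\omega$ be the arcsine law on $(0,\theta^*)$. Choose a basis $\{e_i\}$ of the span of $p_N,\ldots,p_J$ which is orthonormal in $L^2(\omega)$. Comparison with the Chebyshev basis gives $\sum e_i^2\le2J+1$. So $v=J^{-1}\sum e_i^2$ satisfies $v\le3$ and $\int v\,d\omega\ge c$.

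It follows that $v$ is bounded away from zero on a set whose $\omega$-measure is bounded away from zero. Since $\omega$ is absolutely continuous with respect to $\mu$, we get $\int v\,d\mu\ge c$. Lemma 5 with $\rho=1$ now provides $u$ in the span of $p_N,\ldots,p_J$ with $\|u\|=1$ and $\|u^2\|\le A$. By orthogonality and (2),

$$V(u)\le\|1\|\sum_{x\ge N}q(x)(\theta^*)^x\le n^{-1-\delta+o(1)}.$$

Put $t=J^{\alpha/2}$, $\varepsilon=(1-\delta)M^{1/2}J^{-\alpha}$ and $H=\varepsilon(t+u^2/t)$. Then $H\ge\varepsilon|u|$ and $\int ZH\,d\mu\to0$. Moreover,

$$|H\pm\varepsilon u|_\alpha\le\varepsilon\{J^\alpha+A(2J)^\alpha/t\}<M^{1/2}.$$

Lemma 1 with $h^0$ constant gives $R_n\ge(1-o(1))\varepsilon$. Let $\delta\downarrow0$. □

PROOF OF THEOREM 4. The first condition in (8) implies completeness. Put $\psi(\theta)=\theta e^{-\theta}$. By increasing $b$, we may assume that $b$ is an integer and that $\int\psi^b/w_0<\infty$. We use the Laguerre polynomials $\mathcal L_i(y)=\sum_x\binom ix(-y)^x/x!$, which satisfy $|\mathcal L_i(y)|\le e^{y/2}$ for $y\ge0$.

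STEP 1. We first prove the upper bound and a Bernstein inequality. Fix $\kappa\ge0$ and let $P=\sum P_x\theta^x$ have degree at most $J$. Expand $\theta^bP$ in the polynomials $\mathcal L_i(b'\theta)$, where $b'=2b+2\kappa$. Each coefficient is bounded in modulus by

$$b'\int|P|e^{-\kappa\theta}\psi^b\,d\theta\le A\|Pe^{-\kappa\theta}\|.$$

It follows that

$$x!\,|P_x|\le A^{J+1}\|Pe^{-\kappa\theta}\|.\tag{20}$$

With $\kappa=0$ this gives $\Lambda_j\le A^{j+1}$. The upper bound follows from (5) with $N=\lfloor c\log n\rfloor$ and $c$ small.

Now let $\kappa>0$, $\eta=\delta/2$ and $z=\kappa/(\kappa+\eta)$. The Laguerre generating function gives

$$e^{-\kappa\theta}=(1-z)\sum_iz^i\mathcal L_i(\eta\theta).$$

The terms with $i\ge l$ contribute at most $z^le^{\eta\theta/2}$ in modulus. By (20), $|P|\le A^{J+1}e^{\eta\theta/2}\|Pe^{-\kappa\theta}\|$. Since $\|e^{\eta\theta}\|<\infty$, the function $Pe^{-\kappa\theta}$ lies within $A^{J+1}z^l\|Pe^{-\kappa\theta}\|$ of a polynomial of degree less than $J+l$. Its $j$th coefficient is therefore at most $z^{j/2}\|Pe^{-\kappa\theta}\|$ once $j\ge A(J+1)$. Thus

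$$|Pe^{-\kappa\theta}|_\alpha\le A(J+1)^\alpha\|Pe^{-\kappa\theta}\|.\tag{21}$$

In particular, a multiple of $h=e^{-2\theta}$ gives a member of $\mathcal G$ when $M$ is large.

STEP 2. We next estimate some Christoffel sums. Put $\kappa=b+6$ and consider the three weights

$$\nu=\psi^\kappa w_0,\qquad\omega_1=\psi^{\kappa+b+1},\qquad\omega_2=e^{-\theta}.$$

Let $\Phi_J$, $\Phi_{1,J}$ and $\Phi_{2,J}$ be their respective reproducing kernels for the polynomials of degree less than $J$. A single argument denotes the diagonal.

The weights $\omega_1$ and $\omega_2$ are Laguerre weights up to scale. The square of the $j$th orthonormal polynomial of $\omega_i$, multiplied by $\omega_i$, is at most $A(j+1)^{-1/2}(1+\theta^{-1/2})$ [Szegö (1975), Theorems 7.6.4 and 8.91.2]. This bound and Fejér's asymptotic formula [ibid., Theorem 8.22.1] give

$$\Phi_{i,J}\,\omega_i\le AJ^{1/2}(1+\theta^{-1/2})\ \text{ on }(0,\infty),\qquad\Phi_{2,J}\ge cJ^{1/2}\ \text{ on }[1,2].\tag{22}$$

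Recall that $\Phi_J(\theta)$ is the maximum of $P(\theta)^2/\int P^2\nu$ over $\deg P<J$. Reproducing $P$ by $\Phi_{1,J}$ and applying the Cauchy–Schwarz inequality, we get

$$\Phi_J(\theta)\le\int\Phi_{1,J}(\theta,y)^2\,\frac{\omega_1(y)^2}{\nu(y)}\,dy.$$

Hence, by (22),

$$\int\Phi_J\omega_1\le\int\Phi_{1,J}\,\omega_1^2/\nu\le AJ^{1/2}.\tag{23}$$

Choose $G\subset[1,2]$ of positive measure on which $w_0\ge c$. Taking $P=\Phi_{2,J}(\theta,\cdot)$ shows that $\Phi_J\ge cJ/Y$ on $G$, where $Y(\theta)=\int\Phi_{2,J}(\theta,y)^2\nu(y)\,dy$. By (22), $\int Y\omega_2=\int\Phi_{2,J}\nu\le AJ^{1/2}$. Jensen's inequality now gives $\int_G\Phi_J\ge cJ^{1/2}$.

Take $N=3L$ and $J=dN$, where $d$ is a sufficiently large fixed integer. Applying (23) to $\Phi_N$, we conclude that

$$\int_G(\Phi_J-\Phi_N)\,d\theta\ge cJ^{1/2}.\tag{24}$$

STEP 3. We now construct the perturbation. Consider the polynomials of degree less than $J$ which are $\nu$-orthogonal to all those of degree less than $N$. Choose a basis $\{e_i\}$ of this space which is orthonormal for $\omega_1$ and orthogonal for $\nu$. Put $\nu_i=\int e_i^2\nu$ and $y_i=\int_Ge_i^2\,d\theta$, so that $y_i\le A\nu_i$.

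By (23) and (24), $\sum1/\nu_i\le AJ^{1/2}$ and $\sum y_i/\nu_i\ge cJ^{1/2}$. Since

$$\Big(\sum y_i/\nu_i\Big)^2\le\sum y_i\sum y_i/\nu_i^2\le A\sum y_i\sum1/\nu_i,$$

we have $\sum y_i\ge cJ^{1/2}$.

Let $u_i=J^{-1/4}\psi^\kappa e_i$ and $\rho=e^{-2\theta}$. Then $\sum\|u_i\|^2\ge c$. As $\sum e_i^2\le\Phi_{1,J}$, (22) also gives

$$\sum u_i^2\le A(1+\theta^{-1/2})\psi^5\le A\rho^2.$$

Lemma 5 provides $u$ in the span of the $u_i$ with $\|u\|=1$ and $\int(u/\rho)^4d\mu\le A$. This function is $\mu$-orthogonal to $\theta^x$ for $x<N$. Since $\sum_{x\ge N}\theta^x/x!\le2^{-N}e^{2\theta}$,

$$V(u)\le2^{-N}\int|u|/\rho\,d\mu=O(n^{-2}).$$

By (21), $|\rho|_\alpha\le A$, and both $|u|_\alpha$ and $|u^2/\rho|_\alpha$ are at most $AJ^\alpha$. Put

$$t=J^{\alpha/2},\qquad\varepsilon=c_0J^{-\alpha},\qquad H=\varepsilon\{t\rho+u^2/(t\rho)\}.$$

Then $H\ge\varepsilon|u|$, $|H|_\alpha\to0$ and $\int ZH\,d\mu\to0$. Fix a member of $\mathcal G$, with associated function $h^0$. If $c_0$ is a sufficiently small multiple of $M^{1/2}-|h^0|_\alpha$, Lemma 1 applies and gives $R_n\ge c(\log n)^{-\alpha}$. □

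## References

[1] Comte, F. and Genon-Catalot, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Statist.* **9** 1113-1149.

[2] Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.

[3] Hartshorne, R. (1977). *Algebraic Geometry.* Springer, New York.

[4] Hengartner, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917-928.

[5] Loh, W.-L. and Zhang, C.-H. (1995). On estimating mixing densities in exponential family models for discrete variables II. Tech. Rep. 95-1, Department of Statistics, Purdue University.

[6] Loh, W.-L. and Zhang, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** 561-578.

[7] Rakhmanov, E. A. (1980). On Steklov's conjecture in the theory of orthogonal polynomials. *Math. USSR Sb.* **36** 549-575.

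[8] Roueff, F. and Rydén, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066-2108.

[9] Szegö, G. (1975). *Orthogonal Polynomials,* 4th ed. Amer. Math. Soc., Providence, Rhode Island.

[10] Walter, G. G. and Hamedani, G. G. (1989). Bayes empirical Bayes estimation for discrete exponential families. *Ann. Inst. Statist. Math.* **41** 101-119.

[11] Zhang, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929-945.
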